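# Minimax Optimal Estimators for Symmetric Properties of Multiple Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A symmetric property of a distribution on $k$ symbols can often be estimated from a factor of $\log k$ fewer samples than the distribution itself. Many quantities in machine learning, such as distances between populations and the Bayes error of a classification problem, depend on $d$ distributions at once. How much of the saving survives for these quantities has remained open, as has the range of accuracies for which one estimator can serve all of them. In this paper, we answer both questions for Lipschitz properties, up to constants that depend on none of $k$, $d$ and the accuracy $\varepsilon$. Estimating a given property takes, in the worst case, $\Theta\big(k\varepsilon^{-2}/\log(e+k^{1/d})\big)$ samples from each distribution. A single plug-in estimator for all properties takes $\Theta\big(k\varepsilon^{-2}/\log(e+\varepsilon k^{1/d})\big)$ samples, and we construct one that runs in polynomial time.

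## 1. Introduction

Invariance under a relabelling of the alphabet makes many statistical problems easier. Learning a distribution on $k$ symbols requires on the order of $k$ samples, whereas its entropy and its distance to uniformity can be estimated from on the order of $k/\log k$ (Valiant & Valiant, 2011; Jiao et al., 2015; Wu & Yang, 2016). Moreover, the same saving can be obtained by estimating the distribution once, up to a relabelling, and substituting the estimate into any property of interest (Acharya et al., 2017; Han et al., 2018).

We study the corresponding problem for $d$ distributions $p_1,\dots,p_d$ on a common alphabet. We observe $n$ samples from each, and we wish to estimate properties of the form
$$F_f(p_1,\dots,p_d)=\sum_{i=1}^k f\big(p_1(i),\dots,p_d(i)\big),$$
where $f$ is Lipschitz. These include the total variation distance between a training and a test distribution, and the best achievable accuracy in a classification problem with $d$ classes.

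Optimal rates are known for several individual properties of two distributions. However, for general Lipschitz properties, the best bound that we know of is $O\big(k/(\varepsilon^3\sqrt{\log k})\big)$ for fixed $d$ (Hao & Li, 2020). To our knowledge, the dependence on $d$ has not been determined, and the accuracy at which plug-in estimation stops being optimal has not been identified for any $d\ge2$.

Our contributions are as follows. We determine the minimax risk of estimating a given property for all $k$, $n$ and $d$. The distributions turn out to share the logarithmic saving, which has order $1+(\log k)/d$. We also determine the minimax risk of estimating all properties with one plug-in estimator, and show that it has the same order as the risk of learning the $d$ distributions up to a common relabelling. The saving then disappears once $\varepsilon\le k^{-1/d}$, that is, at accuracy $n^{-1/(d+2)}$. For two distributions this threshold is $n^{-1/4}$. Our lower bound makes no assumption on the plug-in estimator.

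The main difficulty is to avoid losing any factor that depends on $d$. For the upper bounds, we smooth each coordinate with a kernel that is exactly positive and has an exactly unbiased estimator, since both features are preserved by products. For the lower bounds, we hide one parity bit in each coordinate and combine these bits with a linear code.

## 2. Related Work

Three lines of research are closely related to ours.

**Properties of One Distribution.** Hao & Orlitsky (2019) estimated any Lipschitz property with $O(k/(\varepsilon^2\log k))$ samples. Acharya et al. (2017) showed that the profile maximum likelihood (PML) distribution is an optimal plug-in estimator for several properties, and Han et al. (2018) found the minimax rate for learning a sorted distribution when $k\gg n^{1/3}$. Han & Shiragur (2021) and Charikar et al. (2022) extended the optimality of PML to accuracies $\varepsilon\gg n^{-1/3}$. Han (2021) proved that this threshold cannot be improved, under a mild assumption on the estimator. Hence the case $d=1$ of our results is largely known.

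**Properties of Several Distributions.** Optimal estimators have been constructed for the $\ell_1$ distance (Valiant & Valiant, 2011; Jiao et al., 2018) and for the Kullback–Leibler divergence (Bu et al., 2018). Raghunathan et al. (2017) proposed an algorithm for estimating the joint frequency distribution of several populations. Acharya (2018) and Charikar et al. (2019) studied PML for a fixed number of distributions. Their analyses take a union bound over joint profiles, which is effective only for $\varepsilon\gg n^{-1/(2d+2)}$. The closest work to ours is that of Hao & Li (2020), whose bound was stated above.

**Deconvolution and Coset Coding.** Our estimators use the deconvolution kernels of Stefanski & Carroll (1990). Caillerie et al. (2011) and Dedecker & Michel (2013) applied products of such kernels to Wasserstein deconvolution in a fixed dimension. Our lower bound follows the method of indistinguishable priors (Lepski et al., 1999), and we take from Han (2021) the idea of placing many independent tests at different probability levels. Hiding a message in the choice of a coset of a code is due to Wyner (1975).

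## 3. Symmetric Properties of $d$ Distributions

Throughout, $k\ge2$ and $n,d\ge1$ are integers, and $[k]:=\{1,\dots,k\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We equip $\mathbb R^d$ with the norm
$$\|x\|:=\frac1d\sum_{j=1}^d|x_j|,$$
and all distances and Lipschitz constants on $\mathbb R^d$ refer to it.

**Definition 3.1.** Let $P=(p_1,\dots,p_d)$ be a tuple of distributions on $[k]$, and write $P(i):=(p_1(i),\dots,p_d(i))$. A **Lipschitz symmetric property** is a function $F_f(P):=\sum_i f(P(i))$, where $f:\mathbb R_+^d\to\mathbb R$ is $1$-Lipschitz.

*Example 3.2.* For $d=2$, the function $f(x)=|x_1-x_2|/2$ gives the total variation distance. For any $d$, the function $f(x)=\frac1d\max_jx_j$ gives the accuracy of the Bayes classifier for $d$ equally likely classes.

Suprema over $f$ always range over $1$-Lipschitz functions. For a finitely supported signed measure $\nu$ of total mass zero, let $W(\nu):=\sup_f\int f\,d\nu$. Kantorovich–Rubinstein duality and Birkhoff's theorem give
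$$W\Big(\sum_{i=1}^m\delta_{x_i}-\sum_{i=1}^m\delta_{y_i}\Big)=\min_{\pi\in S_m}\sum_{i=1}^m\|x_i-y_{\pi(i)}\|. \tag{1}$$
In particular,
$$\ell(P,Q):=\sup_f|F_f(P)-F_f(Q)|=\min_{\pi\in S_k}\sum_i\|P(i)-Q(\pi(i))\|\le2 .$$
This is the average $\ell_1$ distance between the two tuples after the best common relabelling.

**Definition 3.3.** Given $n$ independent samples from each $p_j$, define
$$\mathcal R_{\rm one}:=\sup_f\inf_{\hat F}\sup_P\mathbb E|\hat F-F_f(P)|,$$
$$\mathcal R_{\rm plug}:=\inf_{\hat P}\sup_f\sup_P\mathbb E|F_f(\hat P)-F_f(P)|,\qquad \mathcal R_{\rm all}:=\inf_{\hat P}\sup_P\mathbb E\,\ell(\hat P,P).$$
Estimators may be randomised, and $\hat P$ is a tuple of distributions on $[k]$.

Clearly $\mathcal R_{\rm one}\le\mathcal R_{\rm plug}\le\mathcal R_{\rm all}$. We will express these risks in terms of
$$M_0:=1+\frac{\log k}{d},\qquad M:=\log\Big(e+\frac{k^{1+2/d}}{n}\Big).$$

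## 4. Estimating a Given Property

We begin with the kernel that is used in all of our bounds. Let
$$K(u):=c_K\Big(\frac{\sin(u/6)}{u/6}\Big)^6,$$
where $c_K$ is chosen so that $\int K=1$. Its Fourier transform $\widehat K$ is a multiple of the sixfold convolution of the indicator of $[-1/6,1/6]$. Hence $\widehat K$ is supported on $[-1,1]$ and has four continuous derivatives. For a parameter $L\ge1$, define the real, even function
$$G(u):=\frac1{2\pi}\int_{-1}^1\widehat K(\omega)\,e^{L\omega^2/2}\,e^{\mathrm i\omega u}\,d\omega .$$
The following lemma is proved in the Appendix.

**Lemma 4.1.** *For all real $u$, with sums taken over $v\in\mathbb Z$:*

1. $\sum_vK(v-u)=\sum_vG(v-u)=1$ *and* $\sum_vK(2v)=1/2$;
2. $\sum_v(1+|v-u|)^2K(v-u)\le C$ *and* $\sum_v(1+|v-u|)^2|G(v-u)|\le e^{CL}$;
3. $\mathbb E\,G(u-\sqrt L Z)=K(u)$ *for a standard normal* $Z$.

Part 3 concerns Gaussian noise, and we reach it from Poisson noise through a classical identity. Let $X\sim\mathrm{Poi}(\lambda)$ and, given $X$, let $\Gamma$ have the Gamma distribution with shape $X+1/2$ and scale $1$. Then $\Gamma$ has the same law as $(\sqrt{2\lambda}+Z)^2/2$, since both have Laplace transform $(1+s)^{-1/2}e^{-\lambda s/(1+s)}$. Consequently we may write
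$$Y:=\sqrt{2L\Gamma}=|\vartheta+\sqrt L Z|,\qquad \vartheta:=\sqrt{2L\lambda}. \tag{2}$$

Now let $\lambda\in\mathbb R_+^d$, and obtain $Y_1,\dots,Y_d$ in this way from independent counts $X_j\sim\mathrm{Poi}(\lambda_j)$. For $z\in\mathbb Z^d$, put $\Lambda(z):=(z_1^2,\dots,z_d^2)/(2L)$. For a Lipschitz function $g$, define
$$T_g(Y):=\sum_{z\in\mathbb Z^d}g(\Lambda(z))\prod_{j=1}^dG(z_j-Y_j).$$
This is even in each $Y_j$, so we drop the absolute value in (2) whenever we analyse it.

**Proposition 4.2.** *If $g$ is $1$-Lipschitz, then*
$$|\mathbb E\,T_g(Y)-g(\lambda)|\le C\Big(\sqrt{\|\lambda\|/L}+1/L\Big),\qquad \operatorname{Var}T_g(Y)\le e^{CLd}(1+\|\lambda\|).$$

*Proof.* By Lemma 4.1, $\mathbb E\,T_g(Y)$ is the mean of $g(\Lambda(z))$ under the probability distribution $\prod_jK(z_j-\vartheta_j)$ on $\mathbb Z^d$. We have
$$|g(\Lambda(z))-g(\lambda)|\le\frac1d\sum_j\frac{2\vartheta_j|z_j-\vartheta_j|+|z_j-\vartheta_j|^2}{2L}. \tag{3}$$
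The mean of the right hand side is at most $\frac Cd\sum_j(\vartheta_j+1)/L$. The first bound follows from Jensen's inequality.

The $j$th summand in (3) is also at most $(1+\vartheta_j)(1+\sqrt L|Z_j|)^2(1+|z_j-Y_j|)^2$. Since the weights $\prod_jG(z_j-Y_j)$ sum to one, Lemma 4.1 gives
$$|T_g(Y)-g(\lambda)|\le\frac{e^{CLd}}d\sum_j(1+\vartheta_j)(1+\sqrt L|Z_j|)^2 .$$
Squaring and taking expectations gives the second bound. $\square$

The bias bound does not depend on $d$, whereas the variance bound is exponential in $Ld$. Summing over $k$ symbols can absorb a small power of $k$, which suggests taking $L$ of order $(\log k)/d$.

Both of our upper bounds have the form $C\min\{1,\sqrt{k/(nm)}\}$, with $m=M_0$ or $m=M$. The next lemma makes the standard reductions for both.

**Lemma 4.3.** *In proving such a bound, we may assume that*
$$k<nm,\qquad m\ge m_*,\qquad dm\le4\log k, \tag{4}$$
*where $m_*$ is any sufficiently large absolute constant. If $m=M$, we may also assume that $k^{2/d}\ge e^{M/2}$. Finally, we may assume that we observe independent counts $X_{ij},X'_{ij}\sim\mathrm{Poi}(\lambda_{ij})$, where $\lambda_i:=n'P(i)$ and $n':=n/4$.*

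*Proof.* The risks are at most $2$, and the empirical distributions satisfy $\mathbb E\,\ell\le\sqrt{k/n}$. This justifies the first two inequalities. If $m=M_0\ge2$, then $d\le\log k$, and so $dm\le2\log k$. If $m=M$, then
$$k^{2/d}=(e^M-e)\,n/k\ge(e^M-e)/M\ge e^{M/2},$$
which gives the third inequality.

It follows from (4) that $m\le2k$ and $d\le2n$. Two independent $\mathrm{Poi}(n')$ sample sizes add up to more than $n$ with probability at most $e^{-cn}$. If this happens for some distribution, we use an arbitrary tuple as the estimate. This increases the risk by at most $2de^{-cn}\le C/\sqrt n\le C\sqrt{k/(nm)}$. $\square$

**Proposition 4.4.** $\mathcal R_{\rm one}\le C\min\{1,\sqrt{k/(nM_0)}\}$.

*Proof.* Apply Lemma 4.3, and take $L$ to be a small constant multiple of $M_0$. By (4), we can arrange that $L\ge1$ and that the factor $e^{CLd}$ in Proposition 4.2 is at most $\sqrt k$. Let $g(x):=n'f(x/n')$, and set
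$$\hat F:=\frac1{n'}\sum_iT_g(Y_i),$$
where $Y_i$ is obtained from $X_i$ by (2).

Since $\sum_i\|\lambda_i\|=n'$, the bias is at most $C(\sqrt{k/(nL)}+k/(nL))$. The standard deviation is at most
$$k^{1/4}\sqrt{k+n'}/n'\le Ck^{-1/4}\big(\sqrt{k/n}+k/n\big).$$
The result follows because $k^{-1/4}\le C/M_0$ and $k<nM_0$. $\square$

*Remark 4.5.* The proof is unchanged if each symbol $i$ has its own $1$-Lipschitz function $f_i$. Hence the bound holds for additively separable properties that are not symmetric.

## 5. Estimating All Properties at Once

The statistic $T_g$ is linear in $g$, so it describes a signed measure. We now turn this measure into a tuple of distributions. We work under the assumptions of Lemma 4.3 with $m=M$. Let $L:=c_0M\ge1$, where $c_0\le1$ is a small absolute constant that is fixed below, and put
$$\kappa:=1+n/k,\qquad U:=L\kappa,\qquad \Omega:=\{z\in\mathbb Z^d:\|\Lambda(z)\|\le8U\}.$$
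Let $\chi(x)$ equal $1$ for $\|x\|\le4U$, equal $0$ for $\|x\|\ge8U$, and be linear in $\|x\|$ in between.

> **Procedure: How to Estimate $d$ Distributions up to a Common Relabelling.**
>
> 1. Call a symbol $i$ *light* if $\|X'_i\|\le U$, and *heavy* otherwise. Let $k_1$ be the number of light symbols. For each heavy symbol, set $\hat\lambda_i:=X_i$. For each light symbol, obtain $Y_i$ from $X_i$ by (2).
> 2. For $z\in\Omega\setminus\{0\}$, compute the weight
> $$\alpha(z):=\chi(\Lambda(z))\sum_{i\text{ light}}\prod_jG(z_j-Y_{ij}).$$
> Choose $\alpha(0)$ so that the weights sum to $k_1$.
> 3. Visit the nonzero points $z\in\Omega$ in decreasing order of $\|z\|$. Round the weight of $z$ down to an integer, and add the remainder to a lattice neighbour of smaller norm.
> 4. Regard the integer weight of each $z\in\Omega$ as a collection of positive or negative unit atoms at $\Lambda(z)$. Match the negative atoms to distinct positive atoms with minimum total distance, and delete all matched atoms.
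> 5. Assign the $k_1$ remaining atoms to the light symbols, in any order, as their values $\hat\lambda_i$. Normalise each vector $(\hat\lambda_{ij})_{i\in[k]}$ to obtain $\hat p_j$, using the uniform distribution if the vector is zero.

We first record two facts about $\Omega$.

**Lemma 5.1.** *We have $|\Omega|\le k\,(CLe^{-M/4})^d$. Moreover, $\|\Lambda(z\pm e_j)-\Lambda(z)\|\le5\sqrt\kappa$ for all $z\in\Omega$ and $j\in[d]$.*

*Proof.* A point $z$ lies in $\Omega$ if and only if $\sum_jz_j^2\le16L^2\kappa d$. Hence
$$|\Omega|\le e^{16d}\Big(\sum_{v\in\mathbb Z}e^{-v^2/(L^2\kappa)}\Big)^d\le(CL\sqrt\kappa)^d .$$
The first claim follows since $\kappa k^{-2/d}=k^{-2/d}+1/(e^M-e)\le2e^{-M/2}$. For the second, the distance is at most $(2|z_j|+1)/(2Ld)$, and $|z_j|\le4L\sqrt{\kappa d}$. $\square$

Let $\mu:=\sum_{i\text{ light}}\delta_{\lambda_i}$, and let $\nu:=\sum_z\alpha(z)\delta_{\Lambda(z)}$ be the signed measure from Step 2.

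**Lemma 5.2.** *If $c_0$ is sufficiently small, then $\mathbb E\,W(\nu-\mu)\le C(\sqrt{nk/M}+k/M)$.*

*Proof.* The two measures have the same total mass, so we only need to consider $1$-Lipschitz functions $f$ with $f(0)=0$. For such a function, $g:=f\chi$ is $3$-Lipschitz, and
$$\int f\,d(\nu-\mu)=\sum_{i\text{ light}}\Big\{\big[g(\lambda_i)-f(\lambda_i)\big]+\big[\mathbb E\,T_g(Y_i)-g(\lambda_i)\big]+\big[T_g(Y_i)-\mathbb E\,T_g(Y_i)\big]\Big\}.$$
We bound the three resulting sums uniformly in $f$.

**First sum.** Its $i$th term vanishes unless $\|\lambda_i\|>4U$, and it is at most $\|\lambda_i\|$ in absolute value. We have $d\|X'_i\|\sim\mathrm{Poi}(d\|\lambda_i\|)$, so by the Chernoff bound such a symbol is light with probability at most $e^{-\|\lambda_i\|/4}$. Since $xe^{-x/4}\le C/x$, the expected contribution is at most $Ck/L$.

**Second sum.** By Proposition 4.2 and the Cauchy–Schwarz inequality, this is at most $C(\sqrt{nk/L}+k/L)$.

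**Third sum.** Condition on the set of light symbols, which is independent of the counts $X_{ij}$. Write $G_{ij}(v):=G(v-Y_{ij})$ and $K_{ij}(v):=K(v-\vartheta_{ij})$, and define
$$S_{ij}(v):=\sum_{v'\le v}\big(G_{ij}(v')-K_{ij}(v')\big),\qquad V_{ij}(z):=S_{ij}(z_j)\prod_{l<j}G_{il}(z_l)\prod_{l>j}K_{il}(z_l).$$
Replacing one factor at a time, we see that
$$\prod_jG_{ij}(z_j)-\prod_jK_{ij}(z_j)=\sum_j\big(V_{ij}(z)-V_{ij}(z-e_j)\big).$$
The function $g\circ\Lambda$ vanishes outside $\Omega$. By Lemma 5.1, it changes by at most $15\sqrt\kappa$ between lattice neighbours. Summation by parts therefore bounds the third sum, for every $f$, by
$$15\sqrt\kappa\sum_{j=1}^d\ \sum_{z\in\Omega\cup(\Omega-e_j)}\Big|\sum_{i\text{ light}}V_{ij}(z)\Big|. \tag{5}$$

The variables $V_{ij}(z)$ have mean zero and are independent across $i$. Since the sequence $G_{ij}-K_{ij}$ sums to zero, Lemma 4.1 gives
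$$\sum_v|S_{ij}(v)|\le\sum_v(1+|v-\vartheta_{ij}|)\,|G_{ij}(v)-K_{ij}(v)|\le e^{CL}(1+|Z_{ij}|).$$
Hence $\mathbb E\sum_zV_{ij}(z)^2\le\mathbb E\big(\sum_z|V_{ij}(z)|\big)^2\le e^{CLd}$. By the Cauchy–Schwarz inequality and Lemma 5.1, the expectation of (5) is at most
$$15\sqrt\kappa\,d\,\sqrt{2|\Omega|\,k\,e^{CLd}}\le k\sqrt\kappa\;e^{(C'L-M/8)d},$$
where $C'$ is an absolute constant. Choosing $c_0\le1/(16C')$ makes this at most
$$k\sqrt\kappa\,e^{-M/16}\le C(k+\sqrt{nk})/M.\qquad\square$$

**Proposition 5.3.** $\mathcal R_{\rm all}\le C\min\{1,\sqrt{k/(nM)}\}$.

*Proof.* Let $\nu'$ be the measure after Step 3. Each point of $\Omega$ passes on less than one unit of mass, so Lemma 5.1 gives
$$W(\nu'-\nu)\le5\sqrt\kappa\,|\Omega|\le C(k+\sqrt{nk})/M .$$

Write $\nu'=\nu_+-\nu_-$ for the positive and negative atoms, and let $\hat\mu$ be the measure left after Step 4. By (1), $W(\nu'-\mu)$ is the cost of a bijection from the atoms of $\nu_-+\mu$ to those of $\nu_+$. Its restriction to $\nu_-$ is one of the matchings considered in Step 4. Hence $W(\hat\mu-\nu')\le W(\nu'-\mu)$, and so $W(\hat\mu-\mu)\le2W(\nu'-\mu)$.

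By Markov's inequality, the expected number of heavy symbols is at most $n'/U\le k/L$. Since $\mathbb E\|X_i-\lambda_i\|\le\sqrt{\|\lambda_i\|}$, their total expected error is at most $\sqrt{n'k/L}$.

Together with Lemma 5.2 and (1), these bounds give
$$\mathbb E\min_{\pi\in S_k}\sum_i\|\hat\lambda_{\pi(i)}/n'-P(i)\|\le C\Big(\sqrt{\frac k{nM}}+\frac k{nM}\Big).$$
Normalising a non-negative vector at most doubles its $\ell_1$ distance to any distribution. Since $k<nM$, the result follows. $\square$

*Remark 5.4.* For large $m_*$ we have $|\Omega|\le k$. By Lemma 4.1 and (4), Step 4 involves at most $Cke^{CLd}\le k^{C}$ atoms. Hence the estimator uses a number of arithmetic operations, random draws and evaluations of $G$ that is polynomial in $k$, $n$ and $d$, with an exponent that does not depend on $d$.

## 6. Lower Bounds from Linear Codes

We begin by showing that a Poisson count can hide the parity of an integer drawn from $K$. Let
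$$\varphi_x(\theta):=e^{-\theta^2/2}(\theta^2/2)^x/x!$$
be the probability that a $\mathrm{Poi}(\theta^2/2)$ variable equals $x$. The following lemma is proved in the Appendix.

**Lemma 6.1.** *For all $L\ge1$, all $a\ge0$ and all integers $x\ge0$,*
$$\Big|\sum_{v\in\mathbb Z}(-1)^vK(v)\,\varphi_x\Big(\frac{a+v}{\sqrt L}\Big)\Big|\le Ce^{-L}\sum_{v\in\mathbb Z}K(v)\,\varphi_x\Big(\frac{a+v}{\sqrt L}\Big).$$

It matters that this holds for every $x$, and not only on average. It ensures that a plug-in estimator cannot gain by concentrating on a few unusually informative observations.

To combine the $d$ parities, we use the Gilbert–Varshamov argument.

**Lemma 6.2.** *For every $d\ge1$, there are a subspace $\mathcal C\subseteq\mathbb F_2^d$ and a vector $u\in\mathbb F_2^d$ such that every element of $\mathcal C+u$, and every nonzero element of $\mathcal C^\perp$, has Hamming weight greater than $d/10$.*

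*Proof.* A Hamming ball of radius $d/10$ has size $N\le2^{H_2(1/10)d}<2^{d/2}$, where $H_2$ is the binary entropy. Let $\mathcal D$ be a maximal subspace whose nonzero elements have weight greater than $d/10$. By maximality, the balls around its elements cover $\mathbb F_2^d$, so $|\mathcal D|\ge2^d/N$. Then $\mathcal C:=\mathcal D^\perp$ has at most $N$ elements. The balls around these cover at most $N^2<2^d$ vectors, and we take $u$ to be any uncovered vector. $\square$

**Proposition 6.3.** *There is an absolute constant $C_1$ with the following property. Let $r\in[k-1]$ and $B:=\lfloor(k-1)/r\rfloor$, and suppose that*
$$L\ge C_1\Big(1+\frac{\log r}d\Big),\qquad nL\ge k,\qquad B\le(nL/k)^{d/2}.$$
*Then $\mathcal R_{\rm plug}\ge c\sqrt{k/(nL)}$. If $B=1$, the same bound holds for $\mathcal R_{\rm one}$.*

*Proof.* Define the absolute constants
$$A:=\max\Big\{1,\,400\sum_v|v|K(v)\Big\},\qquad R_0:=80e^{3A}.$$
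Put $R:=R_0\sqrt{nL/k}\ge80A$ and $t:=C_2n$, where $C_2\ge20R_0^2$ is a sufficiently large absolute constant.

**Step 1: The prior.** The cube $[R,2R]^d$ contains at least $(R/2)^d$ integer vectors. The number of integer vectors $v$ with $\|v\|\le3A$ is at most
$$e^{3Ad}\sum_{v\in\mathbb Z^d}e^{-d\|v\|}\le(3e^{3A})^d.$$
Since $(R/(6e^{3A}))^d\ge B$, we can greedily choose integer vectors $a_1,\dots,a_B$ in the cube with pairwise distances greater than $3A$.

Form $B$ groups of $r$ symbols. We call these $rB\ge k/4$ symbols *active*, and we reserve one further symbol $*$. Draw independent uniform bits $\sigma_1,\dots,\sigma_B$. Independently for each symbol $i$ in group $b$, draw $w_i$ uniformly from $\mathcal C+\sigma_bu$, and then draw independent integers $J_{i1},\dots,J_{id}$ with
$$\Pr(J_{ij}=v\mid w_i)=2K(v)\,\mathbf 1\{v\equiv w_{ij}\bmod2\}.$$
Set
$$\lambda_i:=\Lambda(a_b+J_i),\qquad \lambda_*:=(t,\dots,t)-r\sum_{b=1}^B\Lambda(a_b),$$
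and set $\lambda_i:=0$ for the remaining symbols. The vector $\lambda_*$ is deterministic, and its entries are at least $t-2R_0^2n\ge t/2$. Finally, let $t_j:=\sum_i\lambda_{ij}$, where the sum is over all symbols, and define $p_j(i):=\lambda_{ij}/t_j$.

By Lemma 4.1 and Markov's inequality,
$$\Pr(\|J_i\|>A)\le1/200,\qquad \mathbb E|t_j-t|\le CkR/L. \tag{6}$$

**Step 2: The properties.** Let $\psi(\lambda)$ be the point of $[R/2,3R]$ that is nearest to $\sqrt{2L\lambda}$, and apply $\psi$ to vectors coordinatewise. It is $(2L/R)$-Lipschitz. For $b\in[B]$ and $s\in\{0,1\}$, let
$$E_{b,s}:=\big\{\psi(\Lambda(a_b+v)):\ v\in\mathbb Z^d,\ \|v\|\le A,\ v\bmod2\in\mathcal C+su\big\}.$$

We claim that these sets are at distance at least $1/20$ from one another. Each point of $E_{b,s}$ is within $A$ of $a_b$, which proves the claim for different groups. Now take vectors $v$ and $v'$ that define points of $E_{b,0}$ and $E_{b,1}$. They differ in more than $d/10$ coordinates, and each has at most $2Ad/R\le d/40$ coordinates of absolute value greater than $R/2$. Hence there are more than $d/20$ coordinates in which the two points are the distinct integers $a_{bj}+v_j$ and $a_{bj}+v'_j$. This proves the claim.

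The points $\psi(0)=(R/2,\dots,R/2)$ and $\psi(\lambda_*)=(3R,\dots,3R)$ are at distance at least $R/2-A\ge1$ from all of these sets.

Define
$$h_b(y):=\big(1-40\operatorname{dist}(y,E_{b,0})\big)_+-\big(1-40\operatorname{dist}(y,E_{b,1})\big)_+ .$$
At any point $y$, at most one of the $2B$ positive parts is nonzero. Hence $\sum_b|h_b|\le1$, and $h_\sigma:=\sum_b(-1)^{\sigma_b}h_b$ is $80$-Lipschitz. For a tuple $Q$, let
$$H_b(Q):=\sum_ih_b\big(\psi(tQ(i))\big),\qquad H_\sigma(Q):=\sum_b(-1)^{\sigma_b}H_b(Q).$$
Then $\sum_b|H_b(Q)|\le k$. Moreover, $\gamma H_\sigma$ is a Lipschitz symmetric property for $\gamma:=R/(160Lt)$.

**Step 3: The true value is large.** An active symbol with $\|J_i\|\le A$ has $h_\sigma(\psi(\lambda_i))=1$. Every symbol that is not active has $h_\sigma(\psi(\lambda_i))=0$.

It remains to account for the normalisation. For $y\ge0$ and $\beta\in[0,1]$, we have $\min\{y,3R\}-\min\{\beta y,3R\}\le3R(1-\beta^2)$. Applying this with $\beta^2=\min\{t/t_j,t_j/t\}$ and using (6), we get, for every symbol,
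$$\mathbb E|\psi(tp_j(i))-\psi(\lambda_{ij})|\le\frac{3R\,\mathbb E|t_j-t|}t\le\frac{CR_0^2}{C_2}.$$
For large $C_2$, this is at most $1/8000$. Therefore
$$\mathbb E\,H_\sigma(P)\ge rB-\frac{2k}{200}-\frac{80k}{8000}\ge\frac k4-\frac k{50}. \tag{7}$$

**Step 4: A more informative experiment.** Suppose that we observe independent counts $X_{ij}\sim\mathrm{Poi}(\lambda_{ij})$. Call $j$ *exposed* if $X_{*j}<n$. For each exposed $j$, suppose that we also observe $J_{ij}$ for all active $i$, and hence $p_j$ itself.

These data allow us to simulate the original samples. If $\sum_iX_{ij}\ge n$, we put the corresponding observations in a random order and keep the first $n$. Otherwise $j$ is exposed, and we draw $n$ new samples from $p_j$. Hence it is enough to prove the bound for this experiment.

The counts $X_{*j}$ are independent of all of the other counts and of the variables drawn in Step 1. By Chebyshev's inequality, each $j$ is exposed with probability at most $8/C_2$. Let $\mathcal G$ be the event that at most $d/20$ indices are exposed. For large $C_2$, Markov's inequality gives $\Pr(\mathcal G)\ge99/100$.

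**Step 5: The bits are hidden.** Condition on counts $X_{*j}$ for which $\mathcal G$ holds, and fix an active symbol $i$ in group $b$. Given $w_{ij}$, the observation for this symbol in coordinate $j$ has probability mass function
$$q_j\cdot\big(1+(-1)^{w_{ij}}g_j\big),$$
where $q_j$ is the average of the mass functions for the two parities, and $|g_j|\le1$. If $j$ is not exposed, then Lemma 6.1 gives $|g_j|\le Ce^{-L}$ everywhere.

Expanding the product over $j$ and averaging over $w_i\in\mathcal C+\sigma_bu$, we find that the full observation for symbol $i$ has mass function
$$\Big(\prod_jq_j\Big)\sum_{y\in\mathcal C^\perp}(-1)^{\sigma_b\,y\cdot u}\prod_{j:\,y_j=1}g_j .$$
The term $y=0$ equals one. Every other term contains more than $d/20$ indices that are not exposed. Hence, for large $C_1$, the sum differs from one by at most
$$2^d(Ce^{-L})^{d/20}\le e^{-Ld/40}\le(er)^{-C_1/40}\le\frac1{400r}.$$

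Thus the likelihood of group $b$ is a quantity that does not depend on $\sigma_b$, multiplied by a factor between $1-1/400$ and $e^{1/400}$. The groups are independent, so on $\mathcal G$ we have
$$\big|\mathbb E[(-1)^{\sigma_b}\mid\text{data}]\big|\le1/100\qquad\text{for every }b.$$
Consequently, any statistics $\hat H_1,\dots,\hat H_B$ with $\sum_b|\hat H_b|\le k$ satisfy
$$\mathbb E\sum_b(-1)^{\sigma_b}\hat H_b\le\frac k{100}+k\Pr(\mathcal G^c)\le\frac k{50}. \tag{8}$$

**Step 6: The risks.** For any estimator $\hat P$, apply (8) to $\hat H_b:=H_b(\hat P)$. With (7), this gives $\mathbb E[H_\sigma(P)-H_\sigma(\hat P)]\ge k/5$. Hence there are fixed $\sigma$ and $P$ for which the expected error of $\hat P$ on the property $\gamma H_\sigma$ is at least
$$\frac{\gamma k}5=\frac{R_0}{800C_2}\sqrt{\frac k{nL}} .$$

If $B=1$, then $H_\sigma=(-1)^{\sigma_1}H_1$, where $H_1$ does not depend on $\sigma$. Any estimator of $H_1$ can be clipped to $[-k,k]$ without increasing its error. Then (7) and (8) give the same bound for the single property $\gamma H_1$. $\square$

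## 7. Minimax Rates

Propositions 4.4, 5.3 and 6.3 together give our main result. We write $\asymp$ for equality up to absolute constant factors.

**Theorem 7.1.** *For all $k\ge2$, $n\ge1$ and $d\ge1$,*
$$\mathcal R_{\rm one}\asymp\min\Bigg\{1,\sqrt{\frac{k}{n\,(1+(\log k)/d)}}\Bigg\}$$
*and*
$$\mathcal R_{\rm plug}\asymp\mathcal R_{\rm all}\asymp\min\Bigg\{1,\sqrt{\frac{k}{n\log(e+k^{1+2/d}/n)}}\Bigg\}.$$

*Proof.* Only the choice of parameters in Proposition 6.3 remains. For $\mathcal R_{\rm one}$, take $r:=k-1$ and $L:=\max\{C_1M_0,k/n\}$, so that $B=1$.

For $\mathcal R_{\rm plug}$, take
$$L:=\max\{2C_1M,k/n\},\qquad r:=\big\lceil(k-1)(nL/k)^{-d/2}\big\rceil .$$
Then $r\in[k-1]$ and $B\le(nL/k)^{d/2}$. Moreover,
$$r\le1+(k^{1+2/d}/n)^{d/2}\le1+e^{Md/2}\le e^{Md},$$
and so $1+(\log r)/d\le2M$, as required. $\square$

**Corollary 7.2.** *There is an absolute constant $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$, the number of samples per distribution that is needed for risk $\varepsilon$ is*
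$$\Theta\Big(\frac{k}{\varepsilon^2\log(e+k^{1/d})}\Big)\ \text{ for }\mathcal R_{\rm one},\qquad \Theta\Big(\frac{k}{\varepsilon^2\log(e+\varepsilon k^{1/d})}\Big)\ \text{ for }\mathcal R_{\rm plug}\text{ and }\mathcal R_{\rm all}.$$

*Proof.* The first statement holds since $M_0\asymp\log(e+k^{1/d})$. For the second, put $y:=k^{1+2/d}/n$. The equation $k/(nM)\asymp\varepsilon^2$ becomes $y/\log(e+y)\asymp\varepsilon^2k^{2/d}$. Its left hand side is increasing in $y$, and its solution is $y\asymp\varepsilon^2k^{2/d}\log(e+\varepsilon k^{1/d})$. $\square$

*Example 7.3.* Let $d=2$. If $\varepsilon\ge k^{-1/2+\delta}$ for a fixed $\delta>0$, then one plug-in estimator handles every property with $O(k/(\varepsilon^2\log k))$ samples. At $\varepsilon=k^{-1/2}$, each property can still be estimated with $O(k^2/\log k)$ samples. However, any single plug-in estimator for all of them, including PML, needs $\Omega(k^2)$.

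*Example 7.4.* Let $\varepsilon$ be a small constant. Every property of $d$ distributions can be estimated from $o(k)$ samples per distribution if and only if $d=o(\log k)$. For $d=\lceil\sqrt{\log k}\rceil$, the sample complexity is $\Theta(k/\sqrt{\log k})$.

## 8. Conclusion

We determined the minimax risk of estimating Lipschitz symmetric properties of $d$ distributions, both one at a time and simultaneously, with constants that are independent of every parameter. The logarithmic saving for one distribution is divided by $d$, and a plug-in estimator loses it entirely at accuracy $k^{-1/d}$. Our bounds describe the hardest Lipschitz property, and particular properties may be easier. We have not shown that PML attains the optimal plug-in rate, nor have we treated properties that are not Lipschitz.

## Impact Statement

This work is theoretical. It describes how much data is needed to compare several populations over a large alphabet, and we do not foresee any direct harm arising from it.

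## References

Acharya, J. Profile maximum likelihood is optimal for estimating KL divergence. In *IEEE International Symposium on Information Theory*, 2018.

Acharya, J., Das, H., Orlitsky, A., and Suresh, A. T. A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. In *International Conference on Machine Learning*, 2017.

Bu, Y., Zou, S., Liang, Y., and Veeravalli, V. V. Estimation of KL divergence: Optimal minimax rate. *IEEE Transactions on Information Theory*, 64, 2018.

Caillerie, C., Chazal, F., Dedecker, J., and Michel, B. Deconvolution for the Wasserstein metric and geometric inference. *Electronic Journal of Statistics*, 5, 2011.

Charikar, M., Shiragur, K., and Sidford, A. Efficient profile maximum likelihood for universal symmetric property estimation. In *ACM Symposium on Theory of Computing*, 2019.

Charikar, M., Jiang, Z., Shiragur, K., and Sidford, A. On the efficient implementation of high accuracy optimality of profile maximum likelihood, 2022. arXiv:2210.06728.

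Dedecker, J. and Michel, B. Minimax rates of convergence for Wasserstein deconvolution with supersmooth errors in any dimension. *Journal of Multivariate Analysis*, 122, 2013.

Han, Y. On the high accuracy limitation of adaptive property estimation. In *International Conference on Artificial Intelligence and Statistics*, 2021.

Han, Y. and Shiragur, K. On the competitive analysis and high accuracy optimality of profile maximum likelihood. In *ACM–SIAM Symposium on Discrete Algorithms*, 2021.

Han, Y., Jiao, J., and Weissman, T. Local moment matching: A unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. In *Conference on Learning Theory*, 2018.

Hao, Y. and Li, P. Bessel smoothing and multi-distribution property estimation. In *Conference on Learning Theory*, 2020.

Hao, Y. and Orlitsky, A. Unified sample-optimal property estimation in near-linear time. In *Advances in Neural Information Processing Systems*, 2019.

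Jiao, J., Venkat, K., Han, Y., and Weissman, T. Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory*, 61, 2015.

Jiao, J., Han, Y., and Weissman, T. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 64, 2018.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 1999.

Raghunathan, A., Valiant, G., and Zou, J. Estimating the unseen from multiple populations. In *International Conference on Machine Learning*, 2017.

Stefanski, L. A. and Carroll, R. J. Deconvoluting kernel density estimators. *Statistics*, 21, 1990.

Valiant, G. and Valiant, P. The power of linear estimators. In *IEEE Symposium on Foundations of Computer Science*, 2011.

Wu, Y. and Yang, P. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory*, 62, 2016.

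Wyner, A. D. The wire-tap channel. *Bell System Technical Journal*, 54, 1975.

## A. Supplementary Proofs

*Proof of Lemma 4.1.* By definition, $K(u)\le C(1+|u|)^{-6}$. The function $\widehat G(\omega)=\widehat K(\omega)e^{L\omega^2/2}$ is supported on $[-1,1]$. It and its first four derivatives are continuous and bounded by $CL^4e^{L/2}$. Integrating by parts four times gives $|G(u)|\le e^{CL}(1+|u|)^{-4}$. These two decay estimates prove Part 2.

They also justify the Poisson summation formula, which gives
$$\sum_vG(v-u)=\sum_{l\in\mathbb Z}\widehat G(2\pi l)e^{-2\pi\mathrm i lu}=\widehat G(0)=1,$$
and likewise for $K$. In the same way, $\sum_vK(2v)=\frac12\sum_l\widehat K(\pi l)=\frac12$. This proves Part 1.

Part 3 follows from the definition of $G$, since $\mathbb E\,e^{-\mathrm i\omega\sqrt LZ}=e^{-L\omega^2/2}$. $\square$

*Proof of Lemma 6.1.* Write $D$ for the left hand side of the inequality and $S$ for the sum on its right hand side.

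**An upper bound on $D$.** The function $\Phi(\zeta):=K(\zeta)\,\varphi_x((a+\zeta)/\sqrt L)$ is entire. It tends to zero as $|\operatorname{Re}\zeta|\to\infty$, uniformly in the strip $|\operatorname{Im}\zeta|\le L$. We integrate $\Phi(\zeta)/\sin(\pi\zeta)$ around rectangles whose vertical sides pass through half-integers. The residue theorem gives
$$D\le\frac1{2\sinh(\pi L)}\int_{\mathbb R}\big(|\Phi(\xi+\mathrm iL)|+|\Phi(\xi-\mathrm iL)|\big)\,d\xi .$$
We have $|K(\xi\pm\mathrm iL)|\le Ce^L(1+|\xi|)^{-6}$. For real $\theta_1$ and $\theta_2$, the definition of $\varphi_x$ gives
$$|\varphi_x(\theta_1+\mathrm i\theta_2)|=e^{\theta_2^2}\,\varphi_x\Big(\sqrt{\theta_1^2+\theta_2^2}\Big).$$
Hence, with $\rho(\xi):=\sqrt{(a+\xi)^2/L+L}$,
$$D\le Ce^{-(\pi-2)L}\int_{\mathbb R}(1+|\xi|)^{-6}\varphi_x(\rho(\xi))\,d\xi . \tag{9}$$

**A lower bound on $S$.** Let $\theta_*:=\sqrt{2x}$. The first derivative of $\log\varphi_x$ vanishes at $\theta_*$, and its second derivative on $(0,\infty)$ is $-1-2x/\theta^2$. Therefore
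$$\varphi_x(\theta)\le\varphi_x(\theta_*)e^{-(\theta-\theta_*)^2/2}\ \ (\theta\ge0),\qquad \varphi_x(\theta)\ge\varphi_x(\theta_*)e^{-(\theta-\theta_*)^2}\ \ (\theta\ge\theta_*). \tag{10}$$
Of the two smallest integers that are at least $\sqrt L\theta_*-a$, one, say $v_*$, satisfies $|\sin(v_*/6)|\ge\sin(1/12)$. It also satisfies $0\le(a+v_*)/\sqrt L-\theta_*\le2$. Keeping only this term of the sum, we obtain
$$S\ge c\,(1+|v_*|)^{-6}\varphi_x(\theta_*). \tag{11}$$

**The ratio.** Put $\Delta(\xi):=|\rho(\xi)-\theta_*|$. Since $\rho(\xi)$ is within $\sqrt L$ of $|a+\xi|/\sqrt L$, and since $a\ge0$, we have
$$|v_*|\le2+\sqrt L\,\Delta(\xi)+L+|\xi|,\qquad \Delta(\xi)\ge\Big|\frac{|a+\xi|}{\sqrt L}-\theta_*\Big|-\sqrt L .$$
The first inequality gives $1+|v_*|\le4L(1+|\xi|)(1+\Delta(\xi))$. The second gives $\int e^{-\Delta(\xi)}d\xi\le4\sqrt L\,e^{\sqrt L}$. Combining these with (9), (10) and (11), we get
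$$\frac DS\le CL^6e^{-(\pi-2)L}\int_{\mathbb R}(1+\Delta(\xi))^6e^{-\Delta(\xi)^2/2}\,d\xi\le CL^{13/2}e^{\sqrt L-(\pi-2)L}.$$
This is at most $Ce^{-L}$ because $\pi-2>1$. $\square$
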